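# Exact Inference with Arbitrarily Many Boosted Randomized Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized regression trees (RRT) perturb the gain of each candidate split with independent noise, which yields exact confidence intervals conditional on the fitted tree. Every noisy split uses up information, so the method appears limited to small models. We show that under least-squares boosting these costs have a bounded sum. We assume a fixed design, Gaussian errors of known variance $\sigma^2$, and a gain that is a smooth, 1-Lipschitz function of the split statistic. First, with Gumbel noise of scale $\tau$ and learning rate $\eta$, the Fisher information used by all the splits is at most $1/\{\eta(2-\eta)\tau^2\}$ in every direction. Second, with high probability, the exact conditional intervals for all linear contrasts are within a factor $O(\{1+\sigma^2(\eta^{-1}+\log n)/\tau^2\}^{1/2})$ of the Wald length, for every number of trees at once. Neither the depth nor the number of predictors enters. Gaussian noise costs a further logarithmic factor. Third, averaging behaves differently. In a design with two predictors, every conditionally valid interval for a fixed contrast after a forest of $B$ independent randomized stumps has worst-case expected length at least of order $\sqrt B$.

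## 1 Introduction

Regression trees owe most of their predictive success to ensembles, in which hundreds or thousands of trees are combined by averaging or by boosting (Friedman, 2001). These ensembles are leading examples of the pure prediction algorithms of Efron (2020). They report fitted values and effects of predictors without valid measures of uncertainty, because the responses that fill the leaves have also chosen the splits.

Bakshi, Huang, Panigrahi and Dempsey (2024) solved this problem for one tree. Their RRT method adds independent noise to the gain of each candidate split. The probability of the observed splits is then an explicit function of the response, and it gives an exact pivot conditional on the tree. They found empirically that a little noise produces short intervals, and they suggested building forests from such trees. They did not bound the length of the intervals.

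Their pivot extends to an ensemble by multiplying the correction factors. The difficulty is whether any information is then left. Each split is a new look at the true responses, with fresh noise. Adding up the cost of these looks suggests that the intervals must grow like the square root of the number of trees.

We show that this is correct for forests and wrong for boosting. A split can reveal information about a contrast only in proportion to how much of that contrast it is expected to fit. Boosting removes what it fits from the residual, and a contrast can be removed only once. Write $K=1/\{\eta(2-\eta)\}$. For gains satisfying the smoothness condition (G) of Section 3, our results are as follows.

1. **The information used is bounded.** Under Gumbel noise, the Fisher information in all the splits is at most $K/\tau^2$ times the expected fraction of the contrast that has been fitted. The constant is sharp for every learning rate (Theorem 4.3).

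2. **The exact intervals stay short.** Under Gumbel noise, a single bound on their length holds with high probability for every number of trees and every contrast, including contrasts chosen from the trees. The length is at most $1+o(1)$ times the Wald length once $\tau^2\gg\sigma^2(K+\log n)$. For the Gaussian noise of the original RRT, $\tau^2$ must be larger by a factor logarithmic in the number of noise draws (Theorem 4.7).

3. **Forests admit no such bound.** For $B$ independent randomized stumps, a length of order $\sqrt B$ is unavoidable in the worst case, whatever conditional procedure is used. The same argument shows that our dependence on $\eta$ is necessary when $\tau\ge\sigma$ (Theorem 5.1).

4. **The required noise is compatible with good prediction.** For additive signals of bounded variation, boosting with least-squares refitting attains risk $n^{-1/2}$ up to logarithms, at a noise level where all the intervals are asymptotically as short as Wald intervals (Proposition 5.2).

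As in the original RRT paper, coverage is proved for a fixed design and Gaussian errors of known variance. We treat only squared loss.

## 2 Worked Example and Other Related Work

**Example.** Let $X$ have two orthogonal columns $X^1,X^2\in\{\pm1\}^n$, each summing to zero, and put $a_k=X^k/\sqrt n$. Suppose both predictors have large positive effects of nearly equal size. We compare them through $\nu=(a_1-a_2)/\sqrt2$, and write $t=\nu^\top Y$.

A stump with Gumbel noise chooses the first predictor with log-odds close to $\sqrt2\,t/\tau$. At $t=0$, this choice carries Fisher information $1/(2\tau^2)$ about $t$.

- A forest repeats the same experiment $B$ times. It uses information $B/(2\tau^2)$, and as $B$ grows its trees determine $t$.
- Boosting fits one predictor and then has to fit the other. After $i$ such pairs the two are tied again, but the log-odds have shrunk to $\sqrt2(1-\eta)^it/\tau$. The total information is at most $\sum_i(1-\eta)^{2i}/(2\tau^2)=K/(2\tau^2)$.

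With $1000$ trees, $\tau=\sigma$ and $\eta=0.1$, the totals are $500/\sigma^2$ and about $2.6/\sigma^2$. In general the candidates are correlated, they change from node to node, and the contrast itself depends on the trees. Section 4 shows that the total remains bounded.

**Other related work.** Conditional inference was developed by Fithian, Sun and Taylor (2014) and Lee et al. (2016), and with randomization by Tian and Taylor (2018). Neufeld, Perry and Witten (2026) give a review. Without randomization, it has been applied to trees by Neufeld, Gao and Witten (2022) and to componentwise boosting by Rügamer and Greven (2020). Intervals of this type can have infinite expected length (Kivaranovic and Leeb, 2021). Bakshi and Panigrahi (2025) use Gumbel noise for asymptotic inference on one classification tree.

The closest length bound is that of Kivaranovic and Leeb (2020). It applies when selection sees only a subsample or one noisy copy of the response, as in the UV method of Rasines and Young (2023). That bound is also free of the ensemble size, because the learner never sees the full, unperturbed data. Our worst-case bound is no smaller. It holds although the learner consults the true responses at every step, and the information loss is confined to the fitted directions.

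Boosting with noisy split scores has been studied as a prediction method by Ustimenko, Beliakov and Prokhorenkova (2023) and Dombry and Duchamps (2024). The central limit theorems of Zhou and Hooker (2022) and Fang, Tan and Hooker (2025) concern modified boosting algorithms, under assumptions that separate the tree structures from the responses in the leaves. We need no such separation.

Stability arguments for iterative selection compose the costs of the steps (Zrnic and Jordan, 2023). The nearest precedent for avoiding composition is the private set cover algorithm of Gupta et al. (2010), whose cost does not grow with the number of rounds because each element is covered once. Lemma 4.2 is a matrix analogue of that observation. Our concentration step uses the method of Tropp (2012).

## 3 Boosted RRT algorithm and model fit

Let $X\in\mathbb R^{n\times p}$ be fixed and $Y\sim\mathcal N(\mu,\sigma^2I)$, with $\mu$ arbitrary. We write $\preceq$ for the positive semidefinite order, $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$.

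### 3.1 Boosted RRT algorithm

A split of a node $P$ into children $P^l,P^r$, of sizes $n_l+n_r=n_P$, defines the unit vector
$$a=\sqrt{n_ln_r/n_P}\,\left(\mathbf 1_{P^l}/n_l-\mathbf 1_{P^r}/n_r\right).$$
Applied to a vector $r$, the split reduces the sum of squares by $(a^\top r)^2$.

A *candidate* $s$ is either a split, with its vector $a_s$, or the decision to stop, with $a_s=0$. Its gain is $\psi_s(a_s^\top r)$. We assume throughout that
$$|\psi_s'|\le1\quad\text{and}\quad\psi_s'\text{ is }(1/\tau)\text{-Lipschitz}.\tag{G}$$
There are two main examples.

- The *root gain* lists each split twice, with $\psi(u)=u$ and $\psi(u)=-u$. Without noise it selects the CART split.
- The *clipped RRT gain* is $\psi(u)=u^2/(c\sqrt{n_P})$ for $|u|\le c\sqrt{n_P}/2$, continued linearly. Up to the factor $c$, this is the gain of Bakshi et al. (2024) whenever the two child means differ by at most $c$. It satisfies (G) at nodes with $n_P\ge4\tau^2/c^2$.

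A tree is grown on $r$ by selecting at each node the candidate that maximizes
$$\psi_s(a_s^\top r)+\tau W_s .$$
The $W_s$ are independent across candidates and nodes. They are either all standard Gumbel or all standard Gaussian. The finite candidate sets and the functions $\psi_s$ may depend on $X$ and on earlier selections, but not otherwise on $Y$. This allows any limits on depth and leaf size.

Fix $\eta\in(0,1]$ and $B\ge1$, and put $Q_0=I$. Round $m=1,\dots,M$ has three steps.

1. Grow $B$ trees on the residual $Q_{m-1}Y$.
2. Let $\Pi_m$ be the average of the $B$ orthogonal projections onto the spans of their leaf indicators.
3. Set $Q_m=(I-\eta\Pi_m)Q_{m-1}$.

The fit is $\hat\mu=(I-Q_M)Y$. Ordinary boosting has $B=1$, a forest has $M=\eta=1$, and a single tree has $B=M=\eta=1$. Define
$$K=\frac{B}{\eta(2-\eta)}\ge1 .$$
We also allow *refitted* boosting. Here $B=1$, and $Q_m$ is the projection onto the orthogonal complement of all leaf indicators of the first $m$ trees. For this variant we put $K=1$.

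### 3.2 Ensemble model

Number the selections $j=1,2,\dots$ in the order they are made. Let $S_j$ be the winning candidate and $Z_j$ its noisy gain. If selection $j$ is made in round $m$, put
$$b_{j,s}=Q_{m-1}^\top a_s,\qquad b_j=b_{j,S_j},\qquad g_{j,s}(y)=\psi_s(b_{j,s}^\top y).$$
The vectors $b_{j,s}$ are determined by the earlier selections, and $\|b_{j,s}\|\le1$.

The *record* $\bar S$ of the first $M$ rounds is $(S_j)_j$ under Gumbel noise and $(S_j,Z_j)_j$ under Gaussian noise. Recording $Z_j$ removes the integral at each node from the original RRT pivot.

Our targets are the contrasts $\nu^\top\mu$, where $\nu$ is any function of the record. Given the trees, the fit is linear in $Y$. The targets therefore include the population version $e_i^\top(I-Q_M)\mu$ of a fitted value, differences and averages of these, and the mean of $\mu$ over any leaf. As for a single tree, they are defined relative to the fitted structure. We normalize $\|\nu\|=1$, so that the Wald interval has length $2z\sigma$.

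## 4 Exact pivot and the length of its intervals

Proofs not given in Sections 4 and 5 are in the Supplement.

### 4.1 Conditional distribution and guarantees

Given $Y=y$, the likelihood of the record is
$$\Lambda(y)=\prod_j\pi_{j,S_j}(y),\qquad \pi_{j,s}(y)=\frac{e^{g_{j,s}(y)/\tau}}{\sum_{s'}e^{g_{j,s'}(y)/\tau}},$$
under Gumbel noise, and
$$\Lambda(y)=\prod_j\Big[\frac1\tau\,\phi\big(x_{j,S_j}(y)\big)\prod_{s\ne S_j}\Phi\big(x_{j,s}(y)\big)\Big],\qquad x_{j,s}(y)=\frac{Z_j-g_{j,s}(y)}{\tau},$$
under Gaussian noise. Define
$$\mathrm{Piv}(\theta)=\frac{\int_{-\infty}^0\phi\{(\nu^\top Y+h-\theta)/\sigma\}\,\Lambda(Y+h\nu)\,dh}{\int_{-\infty}^{\infty}\phi\{(\nu^\top Y+h-\theta)/\sigma\}\,\Lambda(Y+h\nu)\,dh},$$
and let $C_\nu=\{\theta:\alpha/2\le\mathrm{Piv}(\theta)\le1-\alpha/2\}$. Exactness follows by the argument of Bakshi et al. (2024).

**Proposition 4.1.** *For each $M$ and each unit vector $\nu=\nu(\bar S)$, we have $\mathbb P(\nu^\top\mu\in C_\nu\mid\bar S)=1-\alpha$.*

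*Proof.* Given $\bar S$, the density of $Y$ is proportional to $\exp\{-\|y-\mu\|^2/(2\sigma^2)\}\Lambda(y)$. Condition further on $(I-\nu\nu^\top)Y$. Then $\mathrm{Piv}(\nu^\top\mu)$ is the probability integral transform of $\nu^\top Y$. ∎

### 4.2 Information used by the splits

Let $H=I-Q_M^\top Q_M$, so that $0\preceq H\preceq I$. The number $\nu^\top H\nu=1-\|Q_M\nu\|^2$ is the fraction of $\nu$ that the ensemble has fitted.

**Lemma 4.2.** *For every record of $M$ rounds, $\sum_jb_jb_j^\top\preceq KH$.*

*Proof.* The split vectors of one tree are orthonormal. Indeed, two of them either have disjoint supports, or one is constant on the support of the other, and each sums to zero. They lie in the span of the leaf indicators. Hence the terms from round $m$ sum to at most $B\,Q_{m-1}^\top\Pi_mQ_{m-1}$.

Since $\Pi_m^2\preceq\Pi_m$,
$$Q_{m-1}^\top Q_{m-1}-Q_m^\top Q_m=Q_{m-1}^\top(2\eta\Pi_m-\eta^2\Pi_m^2)Q_{m-1}\succeq\eta(2-\eta)\,Q_{m-1}^\top\Pi_mQ_{m-1}.$$
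For refitted boosting, least squares gives $\|Q_mv\|\le\|(I-\Pi_m)Q_{m-1}v\|$ for every $v$, so the resulting inequality holds with $\eta=1$. Sum over $m$. ∎

Define the Fisher information of the record, and a corrected response, by
$$\mathcal I(y)=\mathbb E\big[\nabla\log\Lambda(y)\,\nabla\log\Lambda(y)^\top\mid Y=y\big],\qquad\widetilde Y=Y-\sigma^2\nabla\log\Lambda(Y).$$
The latter is a selectively unbiased estimator of the kind studied by Tian and Taylor (2018).

**Theorem 4.3.** *Under (G) and Gumbel noise, for every $X$, $y$ and $M$,*
$$\mathcal I(y)\preceq\frac K{\tau^2}\,\mathbb E[H\mid Y=y]\preceq\frac K{\tau^2}I.\tag{1}$$
*Moreover,*
$$\mathbb E[\widetilde Y\mid\bar S]=\mu,\qquad\operatorname{Cov}(\widetilde Y)\preceq\sigma^2I+\frac{\sigma^4K}{\tau^2}\,\mathbb EH.\tag{2}$$
*For $B=1$ and any $\eta$ and $\tau$, the constant $K$ in the first inequality of (1) cannot be reduced.*

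*Proof.* Fix $Y=y$, and let $\mathbb E_{j-1}$ condition on the earlier selections. We have $\nabla\log\Lambda=\sum_j\xi_j$, where
$$\xi_j=\tau^{-1}\big(\nabla g_{j,S_j}-\mathbb E_{j-1}\nabla g_{j,S_j}\big).$$
These are martingale differences. Since $\nabla g_{j,s}=\psi_s'b_{j,s}$ and $|\psi_s'|\le1$,
$$\mathbb E_{j-1}\xi_j\xi_j^\top\preceq\tau^{-2}\,\mathbb E_{j-1}b_jb_j^\top .$$
Summing and applying Lemma 4.2 gives (1).

The vector $\widetilde Y-\mu$ is $-\sigma^2$ times the gradient of the log density of $Y$ given $\bar S$. Integration by parts shows that its conditional mean is zero. Since $\mathbb E[\nabla\log\Lambda(Y)\mid Y]=0$, we also have $\operatorname{Cov}(\widetilde Y)=\sigma^2I+\sigma^4\mathbb E\,\mathcal I(Y)$. This proves (2).

For sharpness, take $p$ orthogonal columns $X^k\in\{\pm1\}^n$, each summing to zero, and put $a_k=X^k/\sqrt n$. Run $M=p$ rounds of stumps with the root gain at $y=A\sum_ka_k$, and let $A\to\infty$. In the limit each predictor is selected once, in a uniformly random order.

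Let $\nu=\sum_k\nu_ka_k$ be a unit vector with $\sum_k\nu_k=0$. Then $Q_M\nu=(1-\eta)\nu$, so $\nu^\top H\nu=1/K$. When $k$ predictors remain, they form a uniform $k$-subset, and the variance of the coefficients of $\nu$ over that subset has mean $(k-1)/\{k(p-1)\}$. Therefore
$$\tau^2\nu^\top\mathcal I(y)\nu\longrightarrow\frac1{p-1}\sum_{k=1}^p\Big(1-\frac1k\Big),$$
which tends to one as $p\to\infty$. ∎

The UV method with noise $\mathcal N(0,\tau^2I)$ leaves a response with covariance $\sigma^2I+\sigma^4\tau^{-2}I$. When $K=1$, and in particular for a single tree of any depth, the bound (2) is never larger. The trace of its second term is then at most $\sigma^4/\tau^2$ times the expected total number of leaves, compared with $n\sigma^4/\tau^2$ for the UV method.

### 4.3 A uniform bound on the length

Theorem 4.3 is an average over records. It says nothing about a contrast chosen from the record, and it does not control the endpoints of an interval. For these we bound the curvature of the realized likelihood in all directions at once.

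That curvature involves the losing candidates, whereas Lemma 4.2 concerns only the winners. The next lemma connects the two.

**Lemma 4.4.** *Let $A_1,A_2,\dots$ be adapted $n\times n$ matrices with $0\preceq A_j\preceq I$ and $\sum_jA_j\preceq KI$ almost surely. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_j\mathbb E_{j-1}A_j\preceq\rho^2I,\qquad\rho=\sqrt K+\sqrt{\log(n/\delta)}.$$

Under Gumbel noise we let the algorithm run forever. Under Gaussian noise we consider a run that draws at most $N$ noise variables, where $N$ is deterministic. Define the effective noise level $\tau_*$ as follows.

| Noise | Gain | $\tau_*$ |
|---|---|---|
| Gumbel | affine, such as the root gain | $\tau$ |
| Gumbel | any satisfying (G) | $\tau/2$ |
| Gaussian | any satisfying (G) | $\tau/\{3+3\sqrt{2\log(N/\delta)}\}$ |

**Proposition 4.5.** *Fix $y$ and $\delta\in(0,1/2)$. Given $Y=y$, the following holds with probability at least $1-2\delta$. For every round $M$ of the run, every unit vector $\nu$ and almost every $h$,*
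$$-\frac{d^2}{dh^2}\log\Lambda(y+h\nu)\le\frac{\rho^2}{\tau_*^2}\,e^{2|h|/\tau_*}.$$

The last ingredient shows that curvature near the observed data is enough to control the length.

**Lemma 4.6.** *Let $\Psi:\mathbb R\to\mathbb R$ be continuously differentiable, and suppose that for every $\beta\in\mathbb R$ there is a probability law $\mathbb P_\beta$ with density proportional to $e^{\beta h-\Psi(h)}$. Let $v>0$ and $D\ge2z+4$. If $vh^2/2-\Psi(h)$ is convex on $|h|\le D/\sqrt v$, then*
$$\{\beta:\alpha/2\le\mathbb P_\beta(h\le0)\le1-\alpha/2\}$$
*is an interval of length at most $2z\sqrt v/(1-2e^{-D^2/8})$.*

We can now state the main result.

**Theorem 4.7.** *Assume (G), and fix any $X$, $y$ and $\delta\in(0,1/2)$. Given $Y=y$, with probability at least $1-2\delta$ over the noise,*
$$|C_\nu|\le\frac{2z\sigma}{1-2e^{-D^2/8}}\left\{1+\frac{\sigma^2}{\tau_*^2}\Big(\sqrt K+\sqrt{\log(n/\delta)}+D\Big)^2\right\}^{1/2}\tag{3}$$
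*simultaneously for all rounds $M$ of the run, all unit vectors $\nu$, all levels $\alpha$ and all $D\ge2z+4$.*

*Proof.* Work on the event of Proposition 4.5. Put
$$\beta=\frac{\theta-\nu^\top y}{\sigma^2},\qquad\Psi(h)=\frac{h^2}{2\sigma^2}-\log\Lambda(y+h\nu),\qquad v=\frac1{\sigma^2}+\frac{(\rho+D)^2}{\tau_*^2}.$$
The function $\Lambda$ is positive and bounded, so the laws $\mathbb P_\beta$ exist, and $\mathrm{Piv}(\theta)=\mathbb P_\beta(h\le0)$.

If $|h|\le D/\sqrt v$, then $|h|/\tau_*\le D/(\rho+D)$. The inequality $e^q\le1/(1-q)$ gives $\rho\,e^{|h|/\tau_*}\le\rho+D$. Hence $\Psi''\le v$ almost everywhere on this range. Since $\Psi'$ is locally Lipschitz, Lemma 4.6 applies. Multiplying its bound by $\sigma^2$ gives (3). ∎

We record three consequences.

*Expected length.* Under Gumbel noise, taking $D=2z+4$ and integrating over $\delta$ gives
$$\mathbb E\sup_{M,\nu}|C_\nu|\le c_\alpha\,\sigma\big\{1+\sigma^2(K+\log n)/\tau^2\big\}^{1/2},$$
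where $c_\alpha$ depends only on $\alpha$.

*Wald length.* Let $n\to\infty$ with $\alpha$ fixed, and take $\delta=1/n$ and $D=\sqrt{\log n}$. If $\sigma^2(K+\log n)/\tau_*^2\to0$, then with probability tending to one,
$$\sup_{M,\nu}|C_\nu|\le(1+o(1))\,2z\sigma.\tag{4}$$

*Other greedy algorithms.* The proofs use trees only through Lemma 4.2. The bounds (1)–(4) therefore hold for noisy componentwise boosting, matching pursuit and orthogonal matching pursuit, over any finite dictionary of unit vectors.

The term $\log n$ cannot be dropped from Proposition 4.5. In the sharpness example of Theorem 4.3, take $n$ a power of two and $p=n-1$. The limiting curvature along the last predictor to be selected is $\tau^{-2}\sum_{k\le p}k^{-1}(1-k^{-1})\ge(\log n-2)/\tau^2$.

## 5 Lower bounds and predictive accuracy

### 5.1 Forests and small learning rates

For a forest $K=B$, so the bound (3) grows like $\sqrt B$. No other choice of pivot avoids this.

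**Theorem 5.1.** *Take $X$ and $\nu$ as in the example of Section 2. Grow stumps with the root gain, no stopping candidate, and either noise law. Put $K'=B$ for a forest. Put $K'=K\{1-(1-\eta)^M\}$ for ordinary boosting with $\eta<1$ and $M$ even.*

*Let $C$ be any confidence set computed from $Y$ and the noise. Suppose that, for every $\mu$, it covers $\nu^\top\mu$ with probability at least $1-\alpha$ conditional on the sequence of fitted partitions. Then, for a universal constant $c>0$,*
$$\sup_\mu\mathbb E_\mu|C|\ge c\,(1-\alpha)^2\,\frac{\sigma^2\sqrt{K'}}{\max(\sigma,\tau)}.$$

For boosting with $M\ge1/\eta$ we have $K'\ge(1-e^{-1})K$. When $\tau\ge\sigma$, the term $\sigma^2\sqrt K/\tau$ in the Gumbel case of (3) is thus necessary up to a constant, both for forests and for boosting.

### 5.2 Predictive accuracy

With Gumbel noise and $d$ candidates, the entropy of the selection is at most $\log d$, and so
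$$\sum_s\pi_{j,s}\,g_{j,s}\ge\max_sg_{j,s}-\tau\log d.\tag{5}$$
A balanced split whose child means differ by $\Delta$ has root gain $\Delta\sqrt{n_P}/2$. For fixed $K$, the noise needed for (4) is only logarithmic in $n$. For refitted boosting this leads to a risk bound.

**Proposition 5.2.** *Let $\mu_i=\sum_{k\le p}f_k(X_{ik})$, where the total variations of the $f_k$ sum to at most $V$. Run $M\ge2$ rounds of refitted boosting with the root gain and Gumbel noise of scale $\tau\ge\sigma$. Suppose each tree has at most $\ell$ leaves, and the candidates at its root are all the axis-aligned splits. Then*
$$\frac1n\mathbb E\|\hat\mu-\mu\|^2\le\frac{2V^2}{M-1}+\frac{2V\tau\log(2np)}{\sqrt n}+\frac{8\sigma^2M\ell}{n}.$$

Take $M=\lceil\sqrt n\rceil$ and $\tau=\sigma\log n$, with $V$, $\sigma$ and $\ell$ bounded. The risk is $O\{\log n\,\log(np)/\sqrt n\}$. Up to logarithms, this is the rate obtained by Barron et al. (2008) for the orthogonal greedy algorithm without noise. With the same tuning, every interval is exact and (4) holds.

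## Supplement: Proofs of main results

Write $\lambda=\phi/\Phi$. This function is convex, and $-\lambda'(x)=\lambda(x)\{x+\lambda(x)\}$ lies in $(0,1)$ (Sampford, 1953). Since $\lambda(0)<1$, it follows that $\lambda(x)\le1$ and $\lambda(-x)\le1+x$ for $x\ge0$.

### Proof of Lemma 4.4

Let $t>0$ and $\gamma=1-e^{-t}$. Convexity gives $e^{-tA_j}\preceq I-\gamma A_j$. The logarithm is operator monotone, so
$$\log\mathbb E_{j-1}e^{-tA_j}\preceq-\gamma\,\mathbb E_{j-1}A_j .$$
For a fixed symmetric matrix $F$ and a random symmetric matrix $G$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{F+G}\le\operatorname{tr}\exp(F+\log\mathbb Ee^G)$ (Tropp, 2012, Corollary 3.3). Therefore
$$T_k=\operatorname{tr}\exp\Big\{\sum_{j\le k}\big(\gamma\,\mathbb E_{j-1}A_j-tA_j\big)\Big\}$$
is a nonnegative supermartingale with $T_0=n$.

Put $x=\log(n/\delta)$. By the maximal inequality, $\sup_kT_k\le e^x$ with probability at least $1-\delta$. On this event,
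$$\gamma\sum_j\mathbb E_{j-1}A_j\preceq(tK+x)I.$$
Use $\gamma\ge t/(1+t)$ and choose $t=\sqrt{x/K}$. The resulting bound is $(1+t)(K+x/t)=\rho^2$. ∎

### Proof of Proposition 4.5

The events used below do not depend on $\nu$, $h$ or $M$. Put $v_{j,s}=b_{j,s}^\top\nu$, $v_j=b_j^\top\nu$, $u=|h|/\tau$ and $f_{j,s}(h)=g_{j,s}(y+h\nu)/\tau$. By (G),
$$|f_{j,s}'|\le|v_{j,s}|/\tau,\qquad|f_{j,s}''|\le v_{j,s}^2/\tau^2\ \text{ a.e.},\qquad|f_{j,s}(h)-f_{j,s}(0)|\le u.$$
Lemma 4.2 gives $\sum_jv_j^2\le K\le\rho^2$.

**Gumbel noise.** Apply Lemma 4.4 to $A_j=b_jb_j^\top$. With probability at least $1-\delta$, every unit $\nu$ satisfies
$$\sum_j\sum_s\pi_{j,s}(y)\,v_{j,s}^2\le\rho^2 .$$
Selection $j$ contributes
$$-f_{j,S_j}''+\operatorname{Mean}_s(f_{j,s}'')+\operatorname{Var}_s(f_{j,s}')$$
to the curvature. The mean and variance use the weights $\pi_{j,s}(y+h\nu)$, which are at most $e^{2u}\pi_{j,s}(y)$.

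For affine gains only the variance is present, and the total is at most $e^{2u}\rho^2/\tau^2$. In general the total is at most $(K+2e^{2u}\rho^2)/\tau^2\le3e^{2u}\rho^2/\tau^2$. This proves both Gumbel cases.

**Gaussian noise.** Write $x_{j,s}=x_{j,s}(y)$.

*Step 1: the losing candidates.* We claim that, with probability at least $1-\delta$,
$$\sum_j\sum_s\bar\Phi(x_{j,s})\,b_{j,s}b_{j,s}^\top\preceq\tfrac32\rho^2I.\tag{6}$$
At selection $j$, put $L_s(\zeta)=-\log\Phi\{(\zeta-g_{j,s}(y))/\tau\}$ and $\epsilon=\log(3/2)$. Define levels $\infty=\zeta_0>\zeta_1>\cdots$ by $\sum_sL_s(\zeta_k)=k\epsilon$.

Reveal the selection in substeps. Substep $k$ is reached if $Z_j\le\zeta_{k-1}$. It reveals whether $Z_j>\zeta_k$, and if so it reveals $(S_j,Z_j)$ and ends the selection. Assign it the matrix $b_jb_j^\top\mathbf 1\{Z_j>\zeta_k\}$. Each selection ends after finitely many substeps. Listed in order over all selections, these matrices satisfy the hypotheses of Lemma 4.4.

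Let $\Delta_s=L_s(\zeta_k)-L_s(\zeta_{k-1})$. Given that substep $k$ is reached, the noisy gains are independent, and that of candidate $s$ exceeds $\zeta_k$ with probability $1-e^{-\Delta_s}$. The probability that $s$ alone does so is
$$(1-e^{-\Delta_s})\,e^{-(\epsilon-\Delta_s)}\ge\tfrac23\Delta_s .$$
The conditional mean of the assigned matrix is thus at least $\frac23\sum_s\Delta_sb_{j,s}b_{j,s}^\top$. Over the substeps that are reached, the increments $\Delta_s$ sum to at least $L_s(Z_j)\ge\bar\Phi(x_{j,s})$. Lemma 4.4 now gives (6).

*Step 2: a scalar bound.* The function $w=\lambda-\lambda'$ is decreasing, and
$$w(x)\le4(1+|x|)^2\,\bar\Phi(x).$$
For $x\le0$ this follows from $w(x)\le2+|x|$ and $\bar\Phi(x)\ge1/2$. For $x\ge0$ it follows from $w=\lambda(1+x+\lambda)$ and $\lambda(x)\le2\phi(x)\le2(1+x)\bar\Phi(x)$.

Let $\kappa=\sqrt{2\log(N/\delta)}$ and $\omega=(1+\kappa)^2e^{3(1+\kappa)u}$. The hazard $\phi/\bar\Phi$ is at most $1+\kappa$ on $(-\infty,\kappa]$. Thus for $|x|\le\kappa$,
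$$w(x-u)\le4(1+\kappa+u)^2e^{(1+\kappa)u}\,\bar\Phi(x)\le4\omega\,\bar\Phi(x).$$
Since $w$ is decreasing, we conclude that
$$w(x-u)\le4\omega\{\bar\Phi(x)+\bar\Phi(\kappa)\}\qquad\text{for all }x\ge-\kappa.\tag{7}$$

*Step 3: the curvature.* We have $2N\bar\Phi(\kappa)\le\delta$. So with probability at least $1-\delta$, all the noise variables lie in $[-\kappa,\kappa]$. Then $|x_{j,S_j}|\le\kappa$, and $x_{j,s}\ge-\kappa$ for every $s$.

Differentiate $-\log\Lambda(y+h\nu)$ twice. The winner at selection $j$ contributes at most $(1+\kappa+u)v_j^2/\tau^2\le\omega v_j^2/\tau^2$. A loser $s$ contributes at most $w(x_{j,s}-u)v_{j,s}^2/\tau^2$. By (6) and (7), the total is at most
$$\frac{\omega}{\tau^2}\big\{K+6\rho^2+4N\bar\Phi(\kappa)\big\}\le\frac{9\omega\rho^2}{\tau^2}=\frac{\rho^2}{\tau_*^2}\,e^{|h|/\tau_*}.\qquad∎$$

### Proof of Lemma 4.6

Rescale $h$ so that $v=1$, and translate $\beta$ so that $\Psi'(0)=0$. The log-odds $U(\beta)=\log\{\mathbb P_\beta(h>0)/\mathbb P_\beta(h<0)\}$ satisfy
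$$U'(\beta)=\mathbb E_\beta[h\mid h>0]+\mathbb E_\beta[-h\mid h<0]>0.$$
In particular, the set in the lemma is an interval.

Let $m_D(\beta)$ be the mean of $\mathcal N(\beta,1)$ truncated to $(0,D)$. The function $q(h)=h^2/2-\Psi(h)$ is nondecreasing on $[0,D]$, and the density of $\mathbb P_\beta$ is proportional to $\phi(h-\beta)e^{q(h)}$. Hence
$$\mathbb E_\beta[h\mid h>0]\ge\mathbb E_\beta[h\mid0<h<D]\ge m_D(\beta).$$
The same argument on the negative side gives $U'(\beta)\ge m_D(\beta)+m_D(-\beta)$.

Without truncation, this sum would be
$$k(\beta)=\lambda(\beta)+\lambda(-\beta)=\frac d{d\beta}\log\frac{\Phi(\beta)}{\bar\Phi(\beta)}.$$
The function $k$ is even and convex, with $k(0)=4\phi(0)$ and $k(z)\le z+2$.

For $G\sim\mathcal N(\beta,1)$, we have $m_\infty(\beta)-m_D(\beta)\le\mathbb E[G\,\mathbf 1\{G>D\}\mid G>0]$. The right side increases with $\beta$. At $\beta=D/2$ it is at most
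$$2\{(D/2)\bar\Phi(D/2)+\phi(D/2)\}\le4\phi(D/2).$$
Put $\epsilon=2e^{-D^2/8}<1$. For $|\beta|\le D/2$ we obtain $U'(\beta)\ge k(\beta)-8\phi(D/2)\ge(1-\epsilon)k(\beta)$. For $|\beta|\ge D/2$ we have $U'(\beta)\ge m_D(D/2)=D/2\ge k(z)$. In both cases,
$$U'(\beta)\ge(1-\epsilon)\,k(\min\{|\beta|,z\}).$$

The right side is even and nondecreasing in $|\beta|$. Over any interval of length $l\ge2z$, the function $U$ therefore increases by at least
$$(1-\epsilon)\frac l{2z}\int_{-z}^zk .$$
Over the interval in the lemma it increases by exactly $\int_{-z}^zk$. So its length is at most $2z/(1-\epsilon)$. Undoing the scaling multiplies this by $\sqrt v$. ∎

### Proof of Theorem 5.1

*Step 1: a limiting experiment.* Take $\mu=A(a_1+a_2)+\theta\nu$, so that $\nu^\top\mu=\theta$. Write $Y=A(a_1+a_2)+x$ and $t=\nu^\top x$. Let $F$ be the distribution function of the difference of two noise variables. It is logistic or $\mathcal N(0,2)$. In both cases $F$ and $1-F$ are log-concave, and $F'\ge0.15$ on $[-\sqrt2,\sqrt2]$.

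Fix $x$ and let $A\to\infty$. In the forest, stump $i$ uses the first predictor with limiting probability $F(c_it)$, where $c_i=\sqrt2/\tau$. In boosting, a stump on predictor $k$ multiplies the residual coordinate along $a_k$ by $1-\eta$ and leaves the other unchanged. With probability tending to one, each consecutive pair of rounds therefore uses both predictors. Pair $i=0,\dots,M/2-1$ starts with the first predictor with limiting probability $F(c_it)$, where $c_i=\sqrt2(1-\eta)^i/\tau$.

In both cases the partitions are described in the limit by independent variables $\xi_i\sim\mathrm{Bernoulli}\{F(c_it)\}$, and
$$\Gamma:=\sum_ic_i^2=2K'/\tau^2 .$$
By dominated convergence, for each $\theta$ and $\xi$, the law of $x$ given the partitions converges in total variation to the law $P_{\theta,\xi}$ with density proportional to
$$e^{-\|x-\theta\nu\|^2/(2\sigma^2)}\prod_iF(c_it)^{\xi_i}\{1-F(c_it)\}^{1-\xi_i}.$$

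*Step 2: length and conditional spread.* Under $P_{0,\xi}$, the variable $t$ is log-concave. Let $m_\xi$ and $s_\xi$ be its mean and standard deviation. Its density is at most $1/s_\xi$, and $P_{0,\xi}(|t-m_\xi|>us_\xi)\le e^{1-u}$ for $u>0$ (Lovász and Vempala, 2007, Section 5).

The likelihood ratio $R=dP_{\theta,\xi}/dP_{0,\xi}$ is proportional to $e^{\theta t/\sigma^2}$. For $|\theta|\le\sigma^2/(4s_\xi)$, Jensen's inequality and the tail bound give
$$E_{0,\xi}R^2\le E_{0,\xi}\,e^{2\theta(t-m_\xi)/\sigma^2}\le1+e<4.$$
Given $Y$ and the partitions, the law of $C$ does not depend on $\mu$. By conditional coverage at $\theta$ and the Cauchy–Schwarz inequality, each such $\theta$ satisfies
$$\liminf_{A\to\infty}\mathbb P_{0}(\theta\in C\mid\xi)\ge(1-\alpha)^2/4,$$
where $\mathbb P_0$ refers to $\mu=A(a_1+a_2)$. Following Pratt (1961), integrate over $\theta$. Fatou's lemma gives
$$\liminf_{A\to\infty}\mathbb E_0|C|\ge\tfrac18(1-\alpha)^2\sigma^2\,E[1/s_\xi],\tag{8}$$
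where the last expectation is in the limiting experiment with $\theta=0$.

*Step 3: the trees locate $t$.* Given $t$, the statistic $T=\sum_ic_i\xi_i$ has mean $m(t)=\sum_ic_iF(c_it)$ and variance at most $\Gamma/4$. On $[-\tau,\tau]$ we have $m'\ge0.15\,\Gamma$. Let $\hat t$ minimize $|T-m(\cdot)|$ over $[-\tau,\tau]$.

If $|t|\le\tau$ and $|T-m(t)|\le\sqrt\Gamma$, then $|\hat t-t|\le14/\sqrt\Gamma$. Chebyshev's inequality and the bound on the conditional density give
$$\tfrac34\,P(|t|\le\tau)\le P\big(|\hat t-t|\le14/\sqrt\Gamma\big)\le\frac{28}{\sqrt\Gamma}\,E[1/s_\xi].$$
Finally, $P(|t|\le\tau)\ge2\phi(1)\min(1,\tau/\sigma)$. Substituting in (8) proves the theorem. ∎

### Proof of Proposition 5.2

The bound on the training error follows the usual argument for orthogonal greedy algorithms (Barron et al., 2008). Put $\varepsilon=Y-\mu$, $r_m=Q_mY$ and $e_m=\|r_m\|^2-\|\varepsilon\|^2$. Let $G_m$ be the largest gain at the root on $r_m$, and let $d=2np$. We may assume $V>0$.

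A centred indicator has norm at most $\sqrt n/2$. Hence $\mu$ is a constant plus a combination of root split vectors whose absolute coefficients sum to at most $V\sqrt n/2$. For $m\ge1$, the residual $r_m$ is orthogonal to the constants and $\|r_m\|^2=r_m^\top\mu+r_m^\top\varepsilon$. Therefore
$$e_m\le2r_m^\top\mu\le V\sqrt n\,G_m .$$
The next round reduces $e_m$ by at least the square of the gain selected at its root. Put $u_m=\mathbb Ee_m-V\sqrt n\,\tau\log d$. By (5) and Jensen's inequality,
$$u_{m+1}\le u_m-\max(u_m,0)^2/(V^2n).$$
While the terms are positive, $1/u_m$ increases by at least $1/(V^2n)$ at each step. So $u_M\le V^2n/(M-1)$.

The risk $\mathcal R=\mathbb E\|\hat\mu-\mu\|^2$ equals $\mathbb Ee_M+2\,\mathbb E\,\varepsilon^\top(\hat\mu-\mu)$. Here $\hat\mu=HY$, and $H$ is a projection of rank at most $M\ell$. Apply Gaussian integration by parts for each record and sum over records. Then the Cauchy–Schwarz inequality and (1) give
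$$\mathbb E\,\varepsilon^\top(\hat\mu-\mu)=\sigma^2\,\mathbb E\big[\operatorname{tr}H+(\hat\mu-\mu)^\top\nabla\log\Lambda(Y)\big]\le\sigma^2M\ell+\frac{\sigma^2}{\tau}\sqrt{\mathcal RM\ell}.$$
Since $\tau\ge\sigma$ and $2\sigma\sqrt{\mathcal RM\ell}\le\mathcal R/2+2\sigma^2M\ell$, we obtain $\mathcal R\le2\,\mathbb Ee_M+8\sigma^2M\ell$. Substituting the bound on $u_M$ completes the proof. ∎
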